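# A Short Proof of the Superlinear Convergence of the Newton-type Incremental Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Rodomanov and Kropotov on their Newton-type incremental method (NIM): near the solution, NIM converges R-superlinearly, and R-quadratically from epoch to epoch. The original proof studies a nonlinear recurrence of order $n$. We show that this recurrence is unnecessary. A ball around the solution that contains all model centers has its normalized radius squared by each epoch, and the rates can be read off from the resulting formula. The proof consists of one Taylor estimate and one induction. It also enlarges the region of convergence to a ball whose radius does not depend on $n$.

## 1 Introduction

This note concerns the regularized finite-sum problem

$$\min_{x\in\mathbf R^d}\left[f(x):=\frac1n\sum_{i=1}^n f_i(x)+\frac\mu2\|x\|^2\right],\tag{1}$$

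with $\mu>0$ and convex components $f_i\in C^2(\mathbf R^d)$. We write $x^*$ for its unique solution, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

**Context.** Rodomanov and Kropotov [1] introduced NIM to solve (1) while processing one component per iteration. Their main result [1, Theorem 1] is that the method has a superlinear local rate, although almost all the information it uses is out of date. Their separate result on global convergence with small steps is not treated here.

**Contributions.** We give a self-contained proof of the local theorem, with the same constant $M/(2\mu)$ in the quadratic rate, where $M$ is the Lipschitz constant of the Hessians. The error bound has a closed form. The admissible initial radius grows from $2\mu/(M\sqrt n)$ to any number below $2\mu/M$. We also show that one endpoint case of the original statement, with $n=1$, is false and must be excluded.

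**Related work.** The proof in [1] bounds the errors by a solution of the recurrence

$$r_k=\frac{M}{2\mu n}\left(r_{k-1}^2+\dots+r_{k-n}^2\right).\tag{2}$$

It then uses seven lemmas to show, among other things, that this solution is bounded, eventually monotone and linearly convergent, and that its linear factor can be squared repeatedly. The factor $\sqrt n$ is needed in the monotonicity step. The conference version [2] treats a proximal variant and, to our knowledge, also uses a recursively defined majorant. Zhou et al. [3] analyze an incremental Gauss–Newton method through an auxiliary sequence and obtain ratio bounds of the same form as in [1]. Our proof needs neither (2) nor any of these properties of its solutions.

Kovalev, Mishchenko and Richtárik [4] give a short analysis for randomized component selection. It includes the observation, also used below, that the centers cannot leave a small ball whose radius is independent of $n$. With one component per iteration, however, the rate they obtain is linear in expectation. Mokhtari, Eisen and Ribeiro [5] prove a linear rate per epoch as a step towards the superlinear convergence of an incremental quasi-Newton method.

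Our tools are classical. Lemma 1 is a weaker form of the one-step estimate in [1, Lemma 1] and [4, Lemma 1]. Induction over nested sets is the standard approach to asynchronous iterations [6, Section 6.2]. Doubly exponential majorants are standard in the theory of R-orders [7, Section 9.2]. Spreading the gain of one delay period over its iterations is done for linear rates in [8]. What we add is that these tools already yield the whole theorem.

## 2 Method NIM

We recall the unit-step method of [1]. At iteration $k$, component $i$ has a center $v_k^i\in\mathbf R^d$. Let $m_k^i$ be the second-order Taylor polynomial of $f_i$ at this center, so that

$$\nabla m_k^i(x)=\nabla f_i(v_k^i)+\nabla^2 f_i(v_k^i)(x-v_k^i).$$

The next iterate is

$$x_{k+1}:=\operatorname*{argmin}_{x}\left[m_k(x):=\frac1n\sum_{i=1}^n m_k^i(x)+\frac\mu2\|x\|^2\right].$$

The center with index $i_k=(k\bmod n)+1$ is then moved to $x_{k+1}$, and the others stay in place. For $s=0,1,\dots$, we call the iterations $k=sn,\dots,sn+n-1$ *epoch $s$*. Each center moves once per epoch, so the centers after epoch $s$ are $x_{sn+1},\dots,x_{sn+n}$.

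## 3 Convergence analysis

The following theorem is proved in Appendix A.

**Theorem 1** (local convergence rate)**.** *Let $M>0$ satisfy*

$$\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|$$

*for all $i$ and all $x,y\in\mathbf R^d$, and put $R:=2\mu/M$. Run the method of Section 2 from centers such that $\|v_0^i-x^*\|\le qR$ for all $i$, where $0<q<1$. Then*

$$\|x_k-x^*\|\le r_k:=R\,q^{2^{k/n}},\qquad k=1,2,\dots.$$

*This rate is R-superlinear and $n$-step R-quadratic:*

$$\lim_{k\to\infty}\frac{r_{k+1}}{r_k}=0\qquad\text{and}\qquad r_{k+n}=\frac M{2\mu}\,r_k^2,\quad k=1,2,\dots.$$

**Comparison with the original statement.** Theorem 1 of [1] assumes $\|v_0^i-x^*\|\le R/\sqrt n$. It asserts that the errors have a majorant with $r_{k+1}/r_k\to0$ and with $r_{k+n}\le\frac M{2\mu}r_k^2$ for $k\ge2n$. For $n\ge2$, this follows by taking $q=1/\sqrt n$. The unit-step method never uses $x_0$, so the majorant can be completed by $r_0:=\|x_0-x^*\|$.

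For $n=1$, our theorem covers every center with $\|v_0^1-x^*\|<R$. In the remaining case, $\|v_0^1-x^*\|=R$, the method need not converge (Appendix B).

## A Local convergence rate: proof

### A.1 Outline of the proof

1. If all centers are within distance $\rho$ of $x^*$, the next iterate is within distance $\rho^2/R$ (Lemma 1).
2. One epoch replaces every center by such an iterate, so the successive radii are $Rq,\ Rq^2,\ Rq^4,\dots$.

### A.2 Main estimate

**Lemma 1** (one step)**.** *Under the Lipschitz condition of Theorem 1, if $\|v_k^i-x^*\|\le\rho$ for all $i$, then $\|x_{k+1}-x^*\|\le\rho^2/R$.*

*Proof.* Fix $i$, and write $v:=v_k^i$ and $h:=x^*-v$. Then

$$\|\nabla f_i(x^*)-\nabla m_k^i(x^*)\|=\left\|\int_0^1\left[\nabla^2f_i(v+th)-\nabla^2f_i(v)\right]h\,dt\right\|\le\frac M2\rho^2.\tag{3}$$

By convexity of the $f_i$, the quadratic $m_k$ has Hessian $A\succeq\mu I$. Its minimizer is $x_{k+1}$, so $\nabla m_k(x^*)=A(x^*-x_{k+1})$. Since $\nabla f(x^*)=0$,

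$$\mu\|x_{k+1}-x^*\|\le\|\nabla m_k(x^*)\|=\|\nabla m_k(x^*)-\nabla f(x^*)\|\le\frac M2\rho^2.$$

In the last step the regularization terms cancel, and we average (3) over $i$. Dividing by $\mu$ gives the claim. $\square$

### A.3 Proof of the theorem

*Proof.* For real $t\ge0$, put $\rho(t):=Rq^{2^t}$. This function is decreasing and satisfies $\rho(t+1)=\rho(t)^2/R$. Let $B_s$ be the closed ball of radius $\rho(s)$ around $x^*$.

Suppose that all centers lie in $B_s$ when epoch $s$ begins, as they do for $s=0$. By Lemma 1, an iteration whose centers lie in $B_s$ produces a point of $B_{s+1}\subset B_s$, so the centers still lie in $B_s$ after the update. Hence $x_{sn+1},\dots,x_{sn+n}$ all lie in $B_{s+1}$. These points are the centers when epoch $s+1$ begins. By induction on $s$,

$$\|x_k-x^*\|\le\rho(\lceil k/n\rceil)\le\rho(k/n)=r_k,\qquad k\ge1.$$

Finally,

$$r_{k+n}=\rho(k/n+1)=\frac{r_k^2}{R}=\frac M{2\mu}r_k^2,\qquad\frac{r_{k+1}}{r_k}=q^{(2^{1/n}-1)\,2^{k/n}}\xrightarrow[k\to\infty]{}0.\qquad\square$$

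**Remark.** The cyclic order was used only to ensure that each epoch moves every center. The theorem therefore also holds when the components are permuted arbitrarily in each epoch.

## B The endpoint case: a counterexample

For $n=1$, NIM is Newton's method, and we use the familiar device of a two-cycle. Let $d=1$, and define $f_1$ by

$$f_1(0)=f_1'(0)=0,\qquad f_1''(x)=\max\{2\mu-M|x|,\,0\}.$$

Then $f_1$ is convex, $f_1''$ is $M$-Lipschitz, and $x^*=0$. Moreover,

$$f_1''(\pm R)=0,\qquad f_1'(\pm R)=\pm\left(2\mu R-\tfrac M2R^2\right)=\pm\mu R.$$

The model centered at $\pm R$ therefore has derivative $\pm\mu R+\mu x$, and its minimizer is $\mp R$. Starting from $v_0^1=R$, the iterates alternate between $-R$ and $R$. Thus the case $n=1$, $\|v_0^1-x^*\|=2\mu/M$ must be excluded from [1, Theorem 1], and the hypothesis $q<1$ of our Theorem 1 cannot in general be weakened to $q\le1$.
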